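# Finding direct causal effects from fewer observations than variables: the exact minimax error in well-conditioned linear non-normal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of a linear acyclic causal model with independent non-normal disturbances is considered when the $n$ variables outnumber the $N$ observations, the causal ordering is unknown, and no sparsity is assumed. The eigenvalues of the covariance matrix lie in a known interval $[1,\kappa]$. The standardized disturbances range over a fixed family of laws that has uniformly bounded moments of each order, stays away from the normal law, and contains a law with a normal convolution factor. For $N=\lfloor n^{\alpha}\rfloor$, where $0<\alpha<1$ and $1/(1-\alpha)$ is not an integer, the minimax value of the largest error in the direct effects is shown to converge to

$$\frac{\kappa-1}{2\sqrt\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\lfloor 1/(1-\alpha)\rfloor}.$$

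The error thus falls in steps at $N=n^{1/2},n^{2/3},n^{3/4},\dots$, and its limit would be the same if the ordering were given. The minimax size of the largest direct effect reversed by an estimated ordering obeys the same formula up to factors depending only on $\kappa$. Both errors tend to zero if and only if $N\ge n^{1-o(1)}$.

*Key words:* Causal ordering, direct effects, non-normality, independent component analysis, minimax estimation, high-dimensional data

## 1 Introduction

To measure a direct effect by experiment, one has to vary the cause while holding the other variables fixed. This is rarely possible in a system with thousands of variables, so direct effects have to be inferred from non-experimental data. Such data often contain fewer observations than variables.

Shimizu, Hyvärinen, Hoyer and Kano (2006) showed that non-normality identifies the causal ordering of a linear model in which each variable depends on all of its predecessors. They described two uses of independent component analysis (ICA). One is based on the demixing matrix, which contains the direct effects, and the other on the mixing matrix, which contains the total effects. The approach was extended to all acyclic graphs by Shimizu, Hoyer, Hyvärinen and Kerminen (2006), and a regression-based algorithm was given by Shimizu et al. (2011).

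However, these methods need at least as many observations $N$ as variables $n$. Guarantees for $N<n$ have relied on sparsity. Wang and Drton (2020) restricted the number of parents of each variable. Oh, Han and Park (2025) obtained the optimal sample size, of order $d\log(n/d)$, for recovering a graph with at most $d$ parents per variable. Yanashima, Kanamori and Suzuki (2026) showed that successive regression degenerates when $N<n$ and replaced it by sparse regression. These results do not say what can be learned about the original dense model, where many small influences act together with a few large ones.

The difficulty can be seen with a cause $x$, an outcome $y$ and $d$ mediators $\boldsymbol m=\boldsymbol ux+\boldsymbol\xi$, where $\boldsymbol u$ is an unknown unit vector:

$$\text{Model 1:}\quad y=x-\boldsymbol u^T\boldsymbol m+\xi_y, \tag{1}$$
$$\text{Model 2:}\quad y=-x+\boldsymbol u^T\boldsymbol m+\xi_y. \tag{2}$$

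The total effect of $x$ on $y$ is zero in both models, but the direct effects are $1$ and $-1$. If $\boldsymbol u$ is drawn uniformly and the disturbances share a law with a normal convolution factor and a finite fourth moment, no method distinguishes the models from $o(\sqrt d)$ observations (Lemma 7).

In this paper, we determine exactly how large this ambiguity is for well-conditioned models, under the conditions of Section 3.1. Any fixed accuracy for all direct effects is attainable from $n^{1-c}$ observations, for some $c>0$. We find the best accuracy at every exponent except the transition points.

The closest earlier work in technique is that of Kong and Valiant (2017, 2018). They estimated covariance spectra and the explained variance of a regression from sublinear samples, and obtained sample sizes of the form $n^{1-1/k}$. We use their idea of combining polynomial approximation of an inverse with unbiased estimates of matrix products; see also Robins et al. (2008). Here the regressors are unknown, because the ordering is, and the aim is the exact limit of the error. Our hard instances resemble the tridiagonal examples of convex optimization (Nemirovsky and Yudin, 1983) and the products of orthogonal matrices used in query complexity (Aaronson and Ambainis, 2018; Tal, 2020). The main new steps are a projection that replaces knowledge of the ordering at no cost, and a matching lower bound for non-normal acyclic models.

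## 2 Brief review of cumulants and random rotations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, $\|\cdot\|$ for the operator norm, and $e_i$ for the coordinate vectors. Total variation distance is denoted by TV. For a polynomial $q$ in $z=(z_1,\dots,z_n)$, the sum of the absolute values of its coefficients is $\|q\|_1$.

Let $x=T\xi$ be an ICA model, that is, let the $\xi_l$ be independent. Denote the columns of $T$ by $t_l$. Define a linear functional $K$ on polynomials by $K(z_{i_1}\cdots z_{i_r})=\mathrm{cum}(x_{i_1},\dots,x_{i_r})$. If $c_r$ denotes the $r$-th cumulant and $q$ is homogeneous of degree $r$, then

$$K(q)=\sum_l c_r(\xi_l)\,q(t_l). \tag{3}$$

In the expansion of a joint cumulant into moments, the last argument occurs in exactly one factor of each term. Hence there is a polynomial $f$, not depending on $j$, such that

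$$K(qz_j)=E[f(x)x_j]\quad\text{for all } j. \tag{4}$$

The polynomial $f$ is linear in $q$. When $q$ is a monomial of degree $r$, it has at most $2^r$ terms, whose coefficients are universal polynomials in the moments of $x$.

We also use the following known facts.

* A law whose characteristic function is the exponential of a polynomial is normal or degenerate (Marcinkiewicz, 1939).
* Suppose that each of polynomially many (in $n$) quantities has an estimator that is within $\eta$ of it with probability at least $3/4$. By Hoeffding's inequality, medians of $O(\log n)$ independent repetitions are all within $\eta$ with probability at least $1-1/(2n)$.
* Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and let $y$ consist of the first $N\le d-4$ coordinates of $\sqrt d\,\omega$. Then $Ee^{t^T\omega}\le e^{|t|^2/(2d)}$, $E|y|^2=N$ and $\mathrm{Var}|y|^2\le2N$. Diaconis and Freedman (1987) proved that
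$$\mathrm{TV}\big(y,\mathcal N(0,I_N)\big)\le \frac{2(N+3)}{d-N-3}. \tag{5}$$
* If $N\le d$ and the entries of a $d\times N$ matrix $X$ are independent with a fixed centered law having a finite fourth moment, then $E\|X\|=O(\sqrt d)$ (Latała, 2005).

## 3 Accuracy attainable with fewer observations than variables

### 3.1 Definition of data model

We observe $N$ independent copies of a vector $x\in\mathbb R^n$, $n\ge2$, satisfying

$$x=Bx+\xi. \tag{6}$$

The disturbances $\xi_i$ are independent, with mean zero and variances $\sigma_i^2$. The matrix $B$ is strictly lower triangular under some unknown ordering of the variables, called a causal ordering. Its entry $b_{ij}$ is the direct effect of $x_j$ on $x_i$. All $n(n-1)/2$ entries below the diagonal may be nonzero.

Fix a number $\kappa>1$ and a family $\mathcal F$ of laws with mean zero and unit variance, both known. We assume the following.

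* **(A1)** The eigenvalues of $\Sigma=\mathrm{Cov}(x)$ lie in $[1,\kappa]$.
* **(A2)** The law of each $\xi_i/\sigma_i$ belongs to $\mathcal F$. The absolute moments of each order are bounded over $\mathcal F$, and the standard normal law is not in the weak closure of $\mathcal F$.
* **(A3)** At least one law in $\mathcal F$ is the convolution of a nondegenerate normal law with another law.

Condition (A3) is needed only for the lower bounds. The kurtoses are allowed to vanish. An interval $[\lambda,\kappa\lambda]$ in (A1) reduces to $[1,\kappa]$ by a common rescaling, which does not change $B$.

Let $T=(I-B)^{-1}$ be the matrix of total effects, so that $x=T\xi$. If $c^T$ is the $i$-th row of $I-B$, then $1\le|c|^2\le c^T\Sigma c=\sigma_i^2\le\mathrm{Var}(x_i)\le\kappa$. In particular $TT^T\preceq\Sigma$. Together with triangularity, this gives

$$\sum_jb_{ij}^2\le\kappa,\qquad \|T\|\le\sqrt\kappa,\qquad t_{ii}=1,\qquad t_{il}t_{li}=0\ \ (i\ne l). \tag{7}$$

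By (3) and (7), the $r$-th cumulant of $y^Tx$ is $O(|y|^r)$. Therefore

$$E(y^Tx)^{2r}\le C_r|y|^{2r}\quad\text{for all } y\in\mathbb R^n, \tag{8}$$

where $C_r$ depends only on $r$, $\kappa$ and $\mathcal F$.

### 3.2 Definition of the errors

For an ordering $\pi$, let $L(\pi,B)$ be the largest $|b_{ij}|$ such that $\pi$ places $x_j$ after $x_i$. It is zero exactly when $\pi$ is a causal ordering. The minimax errors for the direct effects and for the ordering are

$$R_{\rm eff}(n,N)=\inf_{\hat B}\sup E\max_{i,j}|\hat b_{ij}-b_{ij}|,\qquad R_{\rm ord}(n,N)=\inf_{\hat\pi}\sup E\,L(\hat\pi,B),$$

where the suprema run over all models of Section 3.1. Put

$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Delta_k=\frac{2\theta^{k+1}}{1-\theta^2}=\frac{\kappa-1}{2\sqrt\kappa}\,\theta^k. \tag{9}$$

**Theorem 1** *Assume (A1)–(A3), and let $n\to\infty$.*

*(i) If $k\ge1$ is a fixed integer, $N/(n^{1-1/k}\log n)\to\infty$ and $N/n^{1-1/(k+1)}\to0$, then*

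$$R_{\rm eff}\to\Delta_k,\qquad c\,\Delta_k\le\liminf R_{\rm ord}\le\limsup R_{\rm ord}\le2\Delta_k,$$

*where $c>0$ depends only on $\kappa$. The limit of $R_{\rm eff}$ is unchanged if a causal ordering and the standardized laws of the disturbances are given.*

*(ii) Each of $R_{\rm eff}$ and $R_{\rm ord}$ tends to zero if and only if $\liminf\log N/\log n\ge1$.*

**Proof** Part (i) combines Theorems 2 and 3 below. If $\liminf\log N/\log n\ge1$, Theorem 2 applies for every $k$, and $\Delta_k\to0$. Otherwise $N\le n^\alpha$ along a subsequence for some $\alpha<1$, and Theorem 3 applies there with $k$ large. ∎

### 3.3 Example

Table 1 shows the first steps for $\kappa=4$. Within a step, additional observations do not reduce the limiting error.

Table 1. Limit of $R_{\rm eff}$ for $\kappa=4$.

| Sample size | Limit |
|---|---|
| $\log n\ll N\ll n^{1/2}$ | $1/4$ |
| $n^{1/2}\log n\ll N\ll n^{2/3}$ | $1/12$ |
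| $n^{2/3}\log n\ll N\ll n^{3/4}$ | $1/36$ |
| $n^{3/4}\log n\ll N\ll n^{4/5}$ | $1/108$ |

## 4 Finding instrumental variables based on non-normality

In this section, we prepare for each $i$ a polynomial in $x$ that is correlated with $\xi_i$ and almost uncorrelated with the other disturbances. This is the only use of non-normality. Instruments built from higher moments are familiar in econometrics (Lewbel, 1997), and tensor powers of the mixing vectors are a standard tool in ICA (Goyal, Vempala and Xiao, 2014). We need bounds that do not depend on $n$. The positive constants $C$ and $c$ in this section depend only on $\kappa$ and $\mathcal F$.

**Lemma 1** *Under (A1), there are an integer $p\ge2$ and a number $C_0$, depending only on $\kappa$, and homogeneous polynomials $\psi_1,\dots,\psi_n$ of degree $p$ such that $\|\psi_i\|_1\le C_0$, $\psi_i(t_i)=1$ and $\psi_i(t_l)=0$ for $l\neq i$.*

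**Proof** The set $S_i=\{l\ne i:|t_{il}|>1/2\}$ has at most $4\kappa$ elements by (7). For $p\ge4\kappa+2$, put

$$q_i(z)=z_i^{\,p-|S_i|}\prod_{l\in S_i}(z_i-t_{il}z_l).$$

Then $q_i(t_i)=1$, $q_i(t_l)=0$ for $l\in S_i$, and $\|q_i\|_1\le(1+\sqrt\kappa)^{4\kappa}$. For the remaining $l$,

$$|q_i(t_l)|\le t_{il}^2\,2^{-(p-4\kappa-2)}(2\kappa)^{4\kappa}.$$

Since $\sum_lt_{il}^2\le\kappa$, we can choose $p$ so that these values sum to at most $1/2$. By the Neumann series, the matrix $G=(q_i(t_l))$ has an inverse with absolute row sums at most 2. Take $\psi_i=\sum_l(G^{-1})_{il}q_l$. ∎

**Lemma 2** *Assume (A1) and (A2), and fix $\delta>0$. From $O(\log n)$ observations one can compute, in time polynomial in $n$, vectors $v^{(i)}$ and polynomials $f_i$ such that, with probability at least $1-1/(2n)$, for all $i$,*

$$\|v^{(i)}-t_i\|_\infty\le\delta,\qquad \big|E[f_i(x)x]-t_i\big|\le\delta,\qquad Ef_i(x)^4\le C. \tag{10}$$

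*The expectations refer to a new observation.*

**Proof** There are $r_1$ and $\gamma>0$ such that every law in $\mathcal F$ has $|c_r|\ge\gamma$ for some $r\in[2p+1,r_1]$. Otherwise a sequence in $\mathcal F$ would converge, with all its moments, to a law whose cumulants of order above $2p$ vanish. The moment generating series of that law would be the exponential of a polynomial. The law would then be normal by Marcinkiewicz's theorem, contrary to (A2). Since $\sigma_i\ge1$, each $\xi_i$ also has such a cumulant.

We shall choose a small $\zeta$, and then a large integer $M$ and a small $\eta\le\zeta$. The constants $C$ and $c$ do not depend on these choices. By (8), medians of sample means estimate all moments of order at most $r_1$, and the resulting cumulants, to within $\eta$ with the required probability. We work on this event and write $\hat K$ for the estimated functional.

A *candidate* is a triple $(i,r,q)$ with $2p+1\le r\le r_1$, where $q$ is $C_0/(\gamma M)$ times a sum of at most $M$ signed monomials of degree $r-p-1$. There are polynomially many candidates. Put $v_j=\hat K(qz_i^pz_j)$. The candidate is *accepted* if

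$$|v_i-1|\le\zeta,\qquad |\hat K(qmz_j)-v_j\hat K(qmz_i)|\le\zeta \tag{11}$$

for every $j$ and every monomial $m$ of degree $p$.

Start with $U=\{1,\dots,n\}$. Select an accepted candidate with $i\in U$ and $|v_j|\le\zeta$ for all $j\in U\setminus\{i\}$. Set $v^{(i)}=v$, remove $i$ from $U$, and repeat.

*A selection is always possible.* Let $i$ be the last element of $U$ in a causal ordering, and choose $r$ with $|c_r(\xi_i)|\ge\gamma$. The polynomial $q^*=\psi_iz_i^{r-2p-1}/c_r(\xi_i)$ satisfies $\|q^*\|_1\le C_0/\gamma$ and, by (3),

$$K(q^*mz_j)=m(t_i)\,t_{ji}.$$

We use Maurey's sampling argument (Pisier, 1981). Write $q^*$ as the expectation of $C_0/\gamma$ times a random signed monomial, possibly zero, and average $M$ independent copies. Every monomial $m'$ of degree between 1 and $r_1$ has $\sum_lm'(t_l)^2\le C$ by (7). Hence some average $q$ satisfies $\sum_l(q(t_l)-q^*(t_l))^2\le C/M$. By (3) and the Cauchy–Schwarz inequality, $\hat K(qmz_j)$ is within $C(M^{-1/2}+\eta)$ of $m(t_i)t_{ji}$. Since $t_{ji}=0$ for $j\in U\setminus\{i\}$, this candidate qualifies for suitable $M$ and $\eta$.

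*Every accepted candidate describes a column of $T$.* Put $\mu_l=c_r(\xi_l)q(t_l)$. Both $|\mu_l|$ and $|v_j|$ are at most $C$. By (11), $|K(qm(z_j-v_jz_i))|\le C\zeta$. Taking the linear combination of the monomials $m$ that forms $\psi_l$, we obtain

$$|\mu_l|\,|t_{jl}-v_jt_{il}|\le C\zeta\quad\text{for all } j,l. \tag{12}$$

Also $\sum_l\mu_lt_{il}^{p+1}\ge1/2$ for small $\zeta$, whereas $\sum_l|t_{il}|^p\le C$. Thus some $l$ has $|\mu_lt_{il}|\ge c$. For this $l$,

$$|t_{il}|\ge c,\qquad\|v-t_l/t_{il}\|_\infty\le C\zeta. \tag{13}$$

*For a selected candidate, this $l$ equals $i$.* Suppose that this held at all earlier selections. If $l$ has already been removed, its selection gives $|t_{il}|\le(C+1)\zeta$, which contradicts (13) for small $\zeta$. If $l\in U\setminus\{i\}$, then (13) gives $|v_l|\ge\kappa^{-1/2}-C\zeta>\zeta$, again a contradiction. Hence $l=i$ and $\|v^{(i)}-t_i\|_\infty\le C\zeta$, with the same constant at every step.

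*Construction of $f_i$.* For $l\ne i$, the relation $t_{li}t_{il}=0$ now gives $|v_lt_{il}|\le C\zeta$. Then (12) with $j=l$ gives $|\mu_l|\le C\zeta$. By (7), the vector

$$\big(K(qz_i^pz_j)\big)_{j}=\sum_l\mu_lt_{il}^p\,t_l$$

is within Euclidean distance $C\zeta$ of $\mu_it_i$. Its $i$-th entry is $1+O(\zeta)$, so it is within $C\zeta$ of $t_i$. By (4) it equals $E[f(x)x]$ for a polynomial $f$.

Define $f_i$ by inserting the estimated moments in the coefficients of $f$. Then $\|f_i\|_1\le C$ and $\|f_i-f\|_1\le C\eta$. By (8), $Ef_i^4\le C$ and

$$|E[(f_i-f)x]|\le\{\kappa E(f_i-f)^2\}^{1/2}\le C\eta.$$

Taking $\zeta$ small proves (10). ∎

## 5 Finding the direct effects and a causal ordering

### 5.1 Approximation of the direct effects

We first need a classical type of Chebyshev approximation (see Achieser, 1956).

**Lemma 3** *For each $k\ge1$ there is a polynomial $Q(\lambda)=\sum_{m=0}^{k-1}Q_m\lambda^m$ such that*

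$$\sqrt{(\lambda-1)(\kappa-\lambda)}\;\big|\lambda^{-1}-Q(\lambda)\big|\le\Delta_k\qquad(1\le\lambda\le\kappa).$$

**Proof** Write $\lambda=|1-\theta z|^2/(1-\theta)^2$, where $z$ is the point of the unit circle with argument $\varphi\in[0,\pi]$. The square root equals $2\theta\sin\varphi/(1-\theta)^2$, and its product with $\lambda^{-1}$ is $2\,\mathrm{Im}(1-\theta z)^{-1}$. We have

$$\frac1{1-\theta z}=\sum_{m=0}^{k-1}\theta^mz^m+\frac{\theta^kz^k}{1-\theta^2}+\frac{\theta^{k+1}}{1-\theta^2}\,z^k\,\frac{z-\theta}{1-\theta z}.$$

The last term has modulus $\Delta_k/2$. The imaginary part of the other terms is $\sin\varphi$ times a polynomial of degree $k-1$ in $\cos\varphi$, and hence in $\lambda$. ∎

Fix $i$. Let $b=(b_{ij})_j$ collect the direct effects on $x_i$, and let $g=t_i-e_i$ collect the total effects of $x_i$. The first vector is supported on the predecessors of $x_i$ and the second on its successors. Moreover, $\Sigma(e_i-b)=\mathrm{Cov}(x,\xi_i)=\sigma_i^2t_i$. Thus

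$$b^Te_i=b^Tg=0,\qquad \Sigma b=\Sigma e_i-\sigma_i^2(e_i+g). \tag{14}$$

To obtain a regression equation for $b$, we therefore do not have to identify the successors of $x_i$. It is enough to project out $e_i$ and the single direction $g$.

**Lemma 4** *Let $\Pi$ be an orthogonal projection with $\Pi e_i=0$, $|b-\Pi b|\le\omega$ and $|\Pi g|\le\omega$. Put*

$$\phi=\sum_{m=0}^{k-1}Q_m\,\Sigma(\Pi\Sigma)^me_i. \tag{15}$$

*Under (A1), $|b-\Pi\phi|\le\Delta_k+(2\kappa+1)\omega$.*

**Proof** Let $S$ be $\Pi\Sigma\Pi$ acting on the range of $\Pi$, and let $s=\Pi\Sigma e_i$. The eigenvalues of $S$ lie in $[1,\kappa]$, and $\Pi\phi=Q(S)s$. By (14),

$$S\Pi b=s-\sigma_i^2\Pi g-\Pi\Sigma(b-\Pi b),$$

so $|b-S^{-1}s|\le(2\kappa+1)\omega$.

Condition (A1) gives $\Sigma^2\preceq(\kappa+1)\Sigma-\kappa I$. Since $I-\Pi\succeq e_ie_i^T$, we also have $\Pi\Sigma^2\Pi\succeq S^2+ss^T$. Consequently, on the range of $\Pi$,

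$$ss^T\preceq(S-I)(\kappa I-S).$$

Multiply on both sides by $F=S^{-1}-Q(S)$. Lemma 3 gives $Fss^TF\preceq\Delta_k^2I$, that is, $|Fs|\le\Delta_k$. ∎

### 5.2 Estimation of matrix products

Regard polynomials $f_i$ satisfying (10) with $\delta\le1$ as fixed, and put

$$\tilde g_i=E[f_i(x)(x-x_ie_i)].$$

This vector is orthogonal to $e_i$ and lies within $\delta$ of $t_i-e_i$. By a *product* we mean a number $y^T\Sigma^ay'$, where each of $y,y'$ is a coordinate vector or one of the $\tilde g_i$. Its *length* is $a$ plus the number of ends of the second kind.

**Lemma 5** *Fix $k\ge1$ and $\eta>0$. Under (A1) and (8), all products of length at most $k$ can be estimated to within $\eta$, with probability at least $1-1/(2n)$, from $O(n^{1-1/k}\log n)$ new observations.*

**Proof** Replace each factor $\Sigma$ or $\tilde g_i$ by the corresponding sample mean over its own group of $N_0$ observations. The result is unbiased.

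Multiply the factors from the right. Let $Y$ be the vector obtained after $m$ random factors, and let $\nu_m=\|\mathrm{Cov}(Y)\|$. Then $|EY|\le C$ and $E|Y|^2\le C+n\nu_m$. By (8) and (10), $\nu_1\le C/N_0$. For a unit vector $y$, conditioning on $Y$ gives

$$\mathrm{Var}(y^T\hat\Sigma Y)\le\kappa^2\nu_m+C(1+n\nu_m)/N_0.$$

The same bound, with other constants, holds when the next factor is a sample mean for $\tilde g_i^T$. By induction, the variance for a product of length at most $k$ is at most

$$CN_0^{-1}(1+n/N_0)^{k-1}.$$

This is below $\eta^2/4$ when $N_0$ is a large multiple of $n^{1-1/k}$. Apply Chebyshev's inequality and take medians. ∎

### 5.3 Estimation of the model

**Theorem 2** *Assume (A1) and (A2), and fix $k\ge1$ and $\varepsilon>0$. There is $C=C(\kappa,\mathcal F,k,\varepsilon)$ such that, if $N\ge Cn^{1-1/k}\log n$, one can compute $\hat B$ and $\hat\pi$ satisfying*

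$$\max_{i,j}|\hat b_{ij}-b_{ij}|\le\Delta_k+\varepsilon,\qquad L(\hat\pi,B)\le2(\Delta_k+\varepsilon)$$

*with probability at least $1-1/n$. The same bounds hold in expectation after adding $2\sqrt\kappa/n$. For fixed $\kappa,\mathcal F,k,\varepsilon$, the number of arithmetic operations is polynomial in $n$.*

**Proof** Choose a small $\omega<1$, put $\delta=\omega^2$, and then choose a small $\eta\le\omega^2$. The method is as follows.

1. Compute $v^{(i)}$ and $f_i$ by Lemma 2.
2. Estimate the products of length at most $k$ by Lemma 5.
3. If $k\ge2$ and the estimate of $|\tilde g_i|^2$ is at least $2\omega^2$, use $\Pi=I-e_ie_i^T-\tilde g_i\tilde g_i^T/|\tilde g_i|^2$ in (15). Otherwise use $\Pi=I-e_ie_i^T$.
4. Set $\hat b_{ij}=0$ if $j=i$ or $|v^{(i)}_j|>\delta$. Otherwise expand $\phi_j$ in products, insert their estimates, and truncate the result to $[-\sqrt\kappa,\sqrt\kappa]$.

Suppose that steps 1 and 2 succeed. For $k=1$, the vector $\phi$ does not involve $\Pi$, so in the analysis we may use the first projection exactly when $|\tilde g_i|\ge\omega$.

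When the first projection is used, $|\tilde g_i|\ge\omega$. Then $|\Pi g|\le\delta$, and (7) and (14) give

$$|b-\Pi b|=|b^T\tilde g_i|/|\tilde g_i|\le\sqrt\kappa\,\omega.$$

When the second is used, $\Pi b=b$ and $|\Pi g|\le3\omega$. In both cases Lemma 4 gives $|b-\Pi\phi|\le\Delta_k+C\omega$.

If $|v_j^{(i)}|>\delta$ and $j\neq i$, then $t_{ji}\ne0$. Hence $x_j$ follows $x_i$, and $\hat b_{ij}=b_{ij}=0$. For the other $j\ne i$, the $j$-th entry of $\tilde g_i$ has absolute value at most $3\delta$, so $|e_j-\Pi e_j|\le3\omega$. Since $|\phi|\le C$, we obtain

$$|\phi_j-b_{ij}|\le\Delta_k+C\omega,$$

with $C$ depending only on $\kappa$ and $k$.

It remains to check step 4. Expanding the projections in $e_j^T\Sigma(\Pi\Sigma)^me_i$ cuts each term into products. Each of them contains at least one factor $\Sigma$, and together they contain at most $k$. Every end $\tilde g_i$ of a product adjoins another product, which takes up at least one of these factors. Thus every product has length at most $k$.

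It follows that $\phi_j$ is a fixed polynomial in bounded, estimable products and, for the first projection, in $|\tilde g_i|^{-2}\le\omega^{-2}$. Choosing $\omega$ and then $\eta$ small proves the bound for $\hat B$.

Draw an arrow $j\to i$ whenever $|\hat b_{ij}|>\Delta_k+\varepsilon$. All these arrows are true edges, so some ordering $\hat\pi$ respects them. Any edge that it reverses has $|b_{ij}|\le2(\Delta_k+\varepsilon)$.

If some step cannot be carried out, return $\hat B=0$ and any ordering. Both losses are always at most $2\sqrt\kappa$, which gives the bounds in expectation. ∎

## 6 Examination of optimality

### 6.1 Definition of layered models

Fix $k\ge1$ and put $m=\lfloor k/2\rfloor$. In this section $x_0,\dots,x_{k+1}$ denote blocks of variables. The first and last blocks are scalars, and the others have dimension $d$. Let all entries of $s_0,\dots,s_{k+1}$ be independent, with one law satisfying (A3). Define

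$$x_0=a_0s_0,\qquad x_\ell=a_\ell s_\ell+\beta_\ell U_\ell s_{\ell-1}\quad(1\le\ell\le k+1). \tag{16}$$

The *links* $U_\ell$ are drawn once and shared by all observations. Let $u_{m+1}$, and also $u_1$ if $m\ge1$, be uniform unit vectors. For $2\le\ell\le k$ with $\ell\ne m+1$, let $U_\ell$ be a uniform orthogonal matrix and put $u_\ell=U_\ell u_{\ell-1}$. All these draws are independent. With $u_0=1$, the remaining links are

$$U_1=u_1\ \ (\text{if } m\ge1),\qquad U_{k+1}=u_k^T,\qquad U_{m+1}=\sigma u_{m+1}u_m^T,$$

where $\sigma\in\{-1,0,1\}$. Thus $U_{k+1}\cdots U_1=\sigma$. We take

$$a_0=a_k=\sqrt{1-\theta^2},\qquad a_{k+1}=\sqrt{1+\theta^2},\qquad\beta_1=\beta_{k+1}=\sqrt2\,\theta, \tag{17}$$

with $a_\ell=1$ and $\beta_\ell=\theta$ for the other indices.

**Lemma 6** *For every value of the links, $x/(1-\theta)$ follows model (6) and satisfies (A1). The order of the blocks is a causal ordering, and the direct effect of $x_0$ on $x_{k+1}$ is $(-1)^k\sigma\Delta_k$.*

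**Proof** The mixing matrix $A$ in (16) is lower triangular, so (6) holds with disturbances $a_\ell s_\ell$. Solving successively for $s_0,\dots,s_k$ shows that the stated direct effect is

$$(-1)^k\frac{\beta_1\cdots\beta_{k+1}}{a_0\cdots a_k}\,U_{k+1}\cdots U_1=(-1)^k\sigma\Delta_k.$$

Let $A_0$ be the lower bidiagonal matrix of order $k+2$ with entries $a_\ell$ and $\beta_\ell$. Write $A_0A_0^T=(1+\theta^2)I+\theta J$ and $w=\sqrt{2(1-\theta^2)}$. The matrix $2I\pm J$ is the sum of the blocks

$$\begin{bmatrix}2(1\mp\theta)&\pm w\\ \pm w&1\pm\theta\end{bmatrix},\qquad\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix},\qquad\begin{bmatrix}1\mp\theta&\pm w\\ \pm w&2(1\pm\theta)\end{bmatrix},$$

placed respectively on the first pair, the $k-1$ middle pairs, and the last pair of consecutive indices. These blocks are positive semidefinite. Hence the singular values of $A_0$ lie in $[1-\theta,1+\theta]$.

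The same holds for every principal submatrix of $A_0$ on consecutive indices, because its inverse is the corresponding submatrix of $A_0^{-1}$. Choose orthonormal bases of the blocks that start with $u_\ell$ and turn the orthogonal links into identities. In these bases $A$ is, up to signs, a direct sum of such submatrices. Finally, $(1+\theta)^2/(1-\theta)^2=\kappa$. ∎

### 6.2 Indistinguishability of the models

Let $\mathbb P_\sigma$ be the law of $N$ observations from (16), averaged over the links.

**Lemma 7** *Fix $k$, any nonzero constants $a_\ell,\beta_\ell$, and a centered disturbance law with a finite fourth moment and a nondegenerate normal convolution factor. If $N^{k+1}/d^k\to0$, then $\mathrm{TV}(\mathbb P_{\pm1},\mathbb P_0)\to0$.*

**Proof** Put $h=N/d$, so that $Nh^k\to0$ and $h\to0$. In this proof, the letter $g$ with any decoration denotes an independent standard normal vector.

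*Step 1: a more informative experiment.* Consider a normal vector with blocks

$$a_1'g_1,\quad a_2'g_2+\beta_2'V_2g_1,\quad a_3'g_3+\beta_3'V_3g_2,\ \dots,$$

where $a'_\ell\ne0$ and $V_\ell V_\ell^T=I$. Its covariance has diagonal blocks $H_{\ell\ell}I$ and subdiagonal blocks $H_{\ell,\ell-1}V_\ell$. Here $H$ is a positive definite tridiagonal matrix determined by the constants. Subtract a small $c^2$ from $H_{11}$ and take the Cholesky factor, which is bidiagonal. This shows that the vector can be represented in the same form, with new constants and an extra independent term $cg$ in its first block. The new constants do not depend on the $V_\ell$.

Write each $s_\ell$ as a normal part plus an independent remainder. Apply the preceding representation to the normal parts of blocks $m+1,\dots,k+1$, leaving aside the term involving $s_m$. Block $m+1$ then contains $cg+\beta_{m+1}U_{m+1}s_m$. Write $u=u_{m+1}$ and represent $g$ as

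$$g=2^{-1/2}\sigma uu_m^Tg_*+(I-\tfrac12\sigma^2uu^T)^{1/2}g'.$$

That part of block $m+1$ becomes $c$ times

$$\sigma uu_m^Tx_*+(I-\tfrac12\sigma^2uu^T)^{1/2}g',\qquad\text{where } x_*=\frac{\beta_{m+1}}c s_m+2^{-1/2}g_*. \tag{18}$$

If $m\ge1$, apply the representation again to the normal parts of $x_1,\dots,x_m,x_*$, leaving aside the term involving $s_0$. The last link here is the identity. Block 1 then contains $\beta_1s_0u_1+c'g''$.

Now reveal, for every observation, all underlying random variables except the links, $g'$ and $g''$. The revealed variables are independent of the links. They determine the matrix $X_*$ whose columns are the $N$ values of $x_*$. Its entries are independent, with a fixed centered law having a finite fourth moment. The data can be generated from the revealed variables, independent noise, and the following three items.

* **(a)** If $m\ge1$, a vector $z=\tau u_1+g$, where $\tau$ is revealed and $E\tau^2\le CN$. It arises by rotating the $N$ vectors $\beta_1s_0u_1+c'g''$ across observations, so that $N-1$ of them become pure noise.
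* **(b)** For $1\le\ell\le k$ with $\ell\ne m$, the restriction of $U_{\ell+1}$ to a revealed $N$-dimensional subspace of block $\ell$.
* **(c)** The matrix $Z$ whose columns are the $N$ vectors (18). Given $u$ and $w=X_*^Tu_m$, they are independent, with laws $\mathcal N(\sigma w_ju,\ I-\frac12\sigma^2uu^T)$.

If $m\ge1$, also choose an $N$-dimensional subspace of block $m$ that contains the columns of $X_*$. The law of the links is invariant under separate rotations of the blocks. We may therefore take each of these subspaces to be spanned by the first $N$ coordinate vectors.

Let $D$ consist of the revealed variables, (a) and (b). Its law does not depend on $\sigma$. It suffices to compare the laws of $(D,Z)$.

*Step 2: normal approximation of the hidden directions.* Let $P$ be the $N\times d$ matrix that selects the first $N$ coordinates, and put $y_\ell=\sqrt d\,Pu_\ell$. For an orthogonal link, (b) gives $F_\ell=U_\ell P^T$; put $M_\ell=PF_\ell$. For the last link, (b) gives $y_k$.

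Given $F_\ell$ and everything that precedes link $\ell$, the matrix $U_\ell$ sends the remaining component of $u_{\ell-1}$ to a uniform direction orthogonal to the columns of $F_\ell$. Hence, in conditional law,

$$y_\ell=M_\ell y_{\ell-1}+(I-M_\ell M_\ell^T)^{1/2}\sqrt{d-|y_{\ell-1}|^2}\;\omega_\ell, \tag{19}$$

where $\omega_\ell$ consists of $N$ coordinates of a uniform unit vector in $\mathbb R^{d-N}$.

Replace $\sqrt{d-|y_{\ell-1}|^2}\,\omega_\ell$ by a standard normal vector. Pinsker's inequality implies $\mathrm{TV}(\mathcal N(0,aI_N),\mathcal N(0,I_N))\le C\sqrt N|a-1|$. Together with (5) and $\mathrm{Var}|y_{\ell-1}|^2\le2N$, this shows that the expected total variation error of the replacement is $O(h)$.

We make similar replacements at the starting points. Write

$$u=\Big(y_{m+1}/\sqrt d,\ \ (1-|y_{m+1}|^2/d)_+^{1/2}\,\omega\Big), \tag{20}$$

where $\omega$ is uniform on the unit sphere of $\mathbb R^{d-N}$. By (19), $\omega$ is independent of $D$ and the $y_\ell$. Replace $y_{m+1}$ by a standard normal vector, at cost $O(h)$.

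If $m\ge1$, the last $d-N$ coordinates of $z$ depend on $y_1$ only through the length $\tau(1-|y_1|^2/d)^{1/2}$ of their mean given $u_1$. Replacing $|y_1|^2$ there by $N$ costs at most $CE\tau\sqrt N/d=O(h)$. Then replace $y_1$ by a standard normal vector.

Errors of successive conditional laws add. Thus the joint law of $(D,u,w)$ has changed by $O(h)$, and we work with the new law from now on. If (20) is not a unit vector, we let $Z$ be standard normal.

Given $D$, the vectors $u$ and $w$ are independent. Denote their conditional means by $\bar u$ and $\bar w$. Put $G=M_k\cdots M_{m+2}$, an empty product being the identity. Then

$$y_{m+1}\mid D\ \sim\ \mathcal N(G^Ty_k,\ I-G^TG).$$

The $M_\ell$ are independent, $E|M_\ell y|^2=h|y|^2$ for fixed $y$, and $y_k$ is standard normal given the $M_\ell$. Therefore

$$E|\bar u|^2=h^{k-m},\qquad E\big[e^{t^T(u-\bar u)}\mid D\big]\le e^{|t|^2/d}. \tag{21}$$

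If $m\ge1$, put $y_0=Pz/(1+\tau^2/d)^{1/2}$ and $G'=\tau(d+\tau^2)^{-1/2}M_m\cdots M_2$. Then $y_0$ is standard normal, and

$$y_m\mid D\ \sim\ \mathcal N(G'y_0,\ I-G'G'^T),\qquad E|G'y_0|^2\le CNh^m.$$

We have $w=X_*^TP^Ty_m/\sqrt d$, and $\|X_*\|=O_P(\sqrt d)$ by Latała's bound. Thus $w$ is conditionally normal, with

$$|\bar w|^2=O_P(Nh^m),\qquad\|\mathrm{Cov}(w\mid D)\|=O_P(1). \tag{22}$$

If $m=0$, then $w$ is revealed and (22) holds as well.

*Step 3: the middle link cannot be detected.* Put $\delta_1=h^{k-m}+d^{-1/2}$ and $\delta_2=Nh^m+N^{1/2}$. Since $2(k-m)\ge k$ and $2m+1\ge k$,

$$\delta_1\delta_2=Nh^k+(Nh^{2(k-m)})^{1/2}+(Nh^{2m+1})^{1/2}+h^{1/2}\to0.$$

Choose $\Gamma\to\infty$ with $\Gamma^3\delta_1\delta_2\to0$. By (20)–(22), the event $\mathcal G$ defined by

$$|u|=1,\quad|w|^2\le\Gamma N,\quad|u^T\bar u|\le\Gamma\delta_1,\quad|w^T\bar w|\le\Gamma\delta_2,\quad\|\mathrm{Cov}(w\mid D)\|\le\Gamma$$

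has probability tending to one.

For $\sigma=0$, the matrix $Z$ is standard normal and independent of $D$. Write $E_0$ for expectation over this $Z$. Let $\Lambda_{u,w}$ be the likelihood ratio of (c) for $\sigma=\pm1$. For two pairs $(u,w)$ and $(u',w')$ satisfying $\mathcal G$, put $X=u^Tu'$ and $Y=w^Tw'$. A normal integral gives

$$E_0[\Lambda_{u,w}\Lambda_{u',w'}]=\Big(1-\frac{X^2}4\Big)^{-N/2}\exp\frac{XY-X^2(|w|^2+|w'|^2)/4}{1-X^2/4}\le e^{XY+\Gamma NX^2}. \tag{23}$$

The inequality uses $|X|\le1$ and $|Y|\le\Gamma N$.

Fix $D$ and a pair $(u,w)$ satisfying $\mathcal G$, and draw $(u',w')$ from the conditional law given $D$. The variables $\tilde X=X/(\Gamma\delta_1)$ and $\tilde Y=Y/(\Gamma\delta_2)$ are independent. They have means of absolute value at most 1 and sub-Gaussian variance parameters at most 2. Hence $Ee^{c(\tilde X^2+\tilde Y^2)}\le C$ for absolute constants $c$ and $C$.

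Since $N\le\delta_2^2$, the last exponent in (23) is at most

$$(\Gamma^2\delta_1\delta_2+\Gamma^3\delta_1^2\delta_2^2)(\tilde X^2+\tilde Y^2)=o(1)(\tilde X^2+\tilde Y^2).$$

By Jensen's inequality, the last expression in (23) has expectation at most $1+o(1)$, uniformly in $D$ and $(u,w)$.

The truncated ratio $\Lambda=E[\Lambda_{u,w}1_{\mathcal G}\mid D]$, averaged over $(u,w)$ with $Z$ fixed, therefore satisfies $E_0\Lambda^2\le1+o(1)$. Also $E_0\Lambda=P(\mathcal G\mid D)\to1$ in probability. Thus $EE_0|\Lambda-1|\to0$. The omitted part has mass $P(\mathcal G^c)\to0$, which proves the lemma. ∎

### 6.3 Lower bounds

**Theorem 3** *Assume (A1)–(A3), fix $k\ge1$, and let $N/n^{1-1/(k+1)}\to0$. Then $\liminf R_{\rm eff}\ge\Delta_k$, even if a causal ordering and the standardized laws of the disturbances are given. Moreover, $\liminf R_{\rm ord}\ge c\Delta_k$, where $c>0$ depends only on $\kappa$.*

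**Proof** Take the model of Lemma 6 with $d=\lfloor(n-2)/k\rfloor$, and add isolated variables of unit variance to reach $n$. For $\sigma=1$ and $\sigma=-1$, the same direct effect takes two values at distance $2\Delta_k$. The average risk of any estimator is therefore at least

$$\Delta_k\{1-\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\},$$

which tends to $\Delta_k$ by Lemma 7. All these models share one ordering and one standardized disturbance law.

For the ordering, put $b=c_0\theta^k$ and $\kappa'=\kappa/(1+b)^4$, with a small $c_0\le\theta$ depending only on $\kappa$. Define $\theta'$ and $\Delta_k'$ from $\kappa'$ by (9). Then $\theta'\ge\theta(1-Cb)$ with $C=C(\kappa)$. Since $(k+1)\theta^k$ is bounded, we can choose $c_0$ so that, for every $k$,

$$\Delta_k'\ge2\theta^{k+1}\{1-C(k+1)b\}\ge\theta^{k+1}\ge b.$$

Take two independent copies $x$ and $x'$ of the model in Lemma 6, built with $\kappa'$ and $d=\lfloor(n-4)/(2k)\rfloor$. Let their parameters $(\sigma,\sigma')$ be either $(1,0)$ or $(0,1)$. Replace $x_0$ by $x_0+bx'_{k+1}$ and $x_0'$ by $x_0'+bx_{k+1}$. This linear map and its inverse have norms at most $1+b$. After multiplication of all variables by $1+b$, condition (A1) holds. Add isolated variables as before.

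Both hypotheses give acyclic models. For $(1,0)$, a causal ordering lists blocks $m+1,\dots,k+1$ of $x'$, then all blocks of $x$, and then blocks $0,\dots,m$ of $x'$. The other case is symmetric.

Every ordering reverses at least one arrow of the cycle

$$x_0\to x_{k+1}\to x_0'\to x_{k+1}'\to x_0.$$

Each arrow is a direct effect of size at least $b$ under at least one hypothesis. Thus the losses of any ordering under the two hypotheses sum to at least $b$. By Lemma 7, the two laws of the data are at total variation distance $o(1)$. Hence $\liminf R_{\rm ord}\ge b/2$, which is $\Delta_k$ times a positive constant depending only on $\kappa$. ∎

## 7 Discussion

We determined the limiting minimax error for the direct effects of well-conditioned linear acyclic models under (A1)–(A3), at every polynomial sample size below $n$ except the transition points. Sparsity is not needed to reach a fixed accuracy from far fewer observations than variables. In the $k$-th step, the signs of all direct effects of size at least $\beta$ can be found with probability tending to one, uniformly over the models, if $\beta>\Delta_k$. The layered models show that this is impossible if $\beta\le\Delta_k$.

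The result also measures the value of non-normality. With normal disturbances and an unknown ordering, even two variables cannot be oriented. With normal disturbances and a given ordering, the limit of $R_{\rm eff}$ is again $\Delta_k$. Indeed, Lemma 7 allows the normal law, and discarding the successors of $x_i$ makes $g=0$ in Section 5, so that no instrument is needed. For this loss, non-normality is therefore worth exactly as much in the limit as knowledge of the ordering.

There are several limitations. The bound $\kappa$ is fixed and known, and (A2) excludes heavy tails such as those of the $t$ distribution. The lower bounds need (A3), and we do not know whether they hold for every fixed smooth disturbance law. The transition points are not treated, and the error of the ordering is determined only up to a constant factor. Finally, the constants and the degree of the polynomial running time in Lemma 2 are very large. The estimator shows what accuracy is attainable, and a practical version remains to be developed.
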